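# Memory Bounds for Exact Recurrent Decoding of Projective and Non-Projective Trees from Real Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can decode projective trees if its hidden state holds Eisner's chart. We ask whether a smaller state will do when the network may re-read the arc scores but must return the exact optimum on real inputs. We allow arbitrary piecewise smooth cells and step-dependent weights. Without any complexity assumption, we prove that on $n$ words polynomially many steps suffice if and only if the state has dimension at least $n^2/2^{O(\sqrt{\log n})}$. Below this threshold, and down to logarithmic dimension, a state of dimension $w$ takes $2^{\Theta(\log^2(n^2/w))}$ steps. The lower bound has versions for low-rank scores and, for piecewise linear networks, for greedy head selection. For non-projective decoding in polynomially many steps, dimension $n^{1-o(1)}$ is necessary and $O(n)$ is sufficient. The lower bounds do not cover fixed-precision or approximate decoding.

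## 1 Introduction

Neural dependency parsers lose little accuracy when their tree decoder is replaced by an independent choice of head for each word. One proposed explanation is that the recurrent encoder has already done the decoding. In this paper we determine how much memory an encoder needs to do this exactly.

**The context.** The parsers of Kiperwasser and Goldberg (2016) and Dozat and Manning (2017) score arcs on top of a short BiLSTM stack. Schluter (2019) observed that such a parser stays competitive with no decoder at all. To account for this, she described a ReLU network that simulates the algorithm of Eisner (1996) and returns the exact weight of the best projective tree.

That network has $\Theta(n^2)$ hidden units, whereas a parser keeps a fixed number of features per word. The explanation therefore depends on whether the chart can be compressed. Counting information does not settle this. A network with access to the scores can recompute what it has discarded, and negative weights let it run algorithms quite unlike Eisner's.

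**Our contributions.** All results concern exact decoding of real scores, in a model with step-dependent weights defined in Section 2.

1. We prove that projective decoding with $w\le n^2/\mathrm{polylog}(n)$ hidden units takes $2^{\Omega(\log^2(n^2/w))}$ steps (Theorem 1). For computing the optimal weight, this holds for any piecewise smooth cells, including LSTM gates and softmax attention. For greedy head selection, it holds for piecewise linear encoders followed by a biaffine scorer. For scores of rank $r\ge9$, it holds with $nr$ in place of $n^2$.
2. For unrestricted scores and $w\ge C\log n$, we match this bound up to a polynomial factor and the constant in the exponent (Theorem 2).
3. We give a branch-free algorithm for non-projective decoding with $O(n)$ hidden units and $O(n^4)$ steps (Theorem 3). With polynomially many steps, $n^{1-o(1)}$ units are necessary (Theorem 1).

Thus, up to factors $n^{o(1)}$, projectivity squares the memory needed for exact decoding in polynomially many steps.

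## 2 Preliminaries

**Trees and scores.** The words are $[n]=\{1,\dots,n\}$, with a root $0$ on their left. A *tree* gives each word a head and has no cycle. It is *projective* if no two arcs cross, counting arcs from the root. The arc from head $i$ to dependent $j$ has a real score $S[i,j]$, and the weight of a tree is the sum of its scores. Logarithms are to base 2.

A *rank-$r$ input* is $x=(e_1,\dots,e_n)\in\mathbb R^{nr}$, with
$$S[i,j]=\langle(1,i,\dots,i^{r-1}),\,e_j\rangle .$$
This is bilinear scoring with fixed head vectors, so our lower bounds also apply when the head vectors are inputs. Column $j$ of $S$ is an arbitrary polynomial in $i$ of degree less than $r$. For $r=n$ we obtain *unrestricted* scores, up to a linear change of coordinates.

**Recurrent networks.** A network of *width* $w$ with $T$ *steps* starts from a constant $\mathbf h_0$ and computes
$$\mathbf z_t=G_t(\mathbf h_{t-1},x),\qquad(\mathbf h_t,\mathbf y_t)=\Phi_t(\mathbf z_t),\qquad t\in[T].$$
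Here $\mathbf z_t,\mathbf h_t\in\mathbb R^w$, and the outputs $\mathbf y_t$ have any dimension. Every step has access to the whole input. We do not limit the cost of evaluating a cell $\Phi_t$.

- The network is *piecewise linear* if each $G_t$ is affine and each $\Phi_t$ is continuous and affine on each of finitely many polyhedral pieces.
- It is *piecewise smooth* if each $G_t$ is $C^1$ and each $\Phi_t$ is locally a continuous selection from finitely many $C^1$ maps.

Directional derivatives of piecewise smooth maps exist, are continuous and piecewise linear in the direction, and obey the chain rule (Scholtes, 2012, Chapters 3–4).

**Exact decoders.** An *exact decoder* for a class of trees is either of the following.

- A *value decoder* is a piecewise smooth network with a designated output equal to the maximum tree weight.
- A *head-selection decoder* is a piecewise linear network together with polynomials $f_{ij}$ of degree at most two in $x,\mathbf y_1,\dots,\mathbf y_T$. Whenever the optimal tree is unique, the head of each word $j$ in it must be the unique $i$ that maximises $f_{ij}$.

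The lower bounds need correctness only in some neighbourhood of an input with all scores equal. In particular, they hold for positive scores. Our constructions are correct everywhere.

## 3 Related Work

**Neural networks as exact decoders.** Schluter (2019) is the closest work. Fomin et al. (2016) give subtraction-free elimination algorithms for spanning trees and arborescences. These yield exact decoders that use subtraction and store a quadratic table. Hertrich and Sering (2024) build exact ReLU networks for spanning trees and flows. A recent preprint (arXiv:2612.21167) obtains polynomial size for every family of integral polytopes with polynomial-time optimisation. Hertrich and Loho (2024) prove size lower bounds for monotone and input-convex networks. We know of no earlier memory lower bound for dependency decoding that allows the scores to be re-read polynomially often.

Exactness on real inputs is essential. On discrete inputs, a fixed number of real units can simulate a Turing machine (Siegelmann and Sontag, 1995). Similar bit packing lets narrow networks approximate wide ones on most inputs (Vardi et al., 2022).

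**Related computational hardness results.** Schluter also states a cubic time bound under the Exponential Time Hypothesis. Her reduction would solve $3k$-Clique in time $n^{3k-\epsilon k}$. This is not $n^{o(k)}$, so it does not contradict that hypothesis, and we do not use the statement. Min-plus products with polynomially bounded integer entries are now known to be truly subcubic (Alman and Vassilevska Williams, 2026).

On the side of memory, Song (2015) saves a logarithmic factor in the context-free chart. Barnes et al. (1998) solve directed reachability on $N$ vertices in polynomial time and space $N/2^{\Omega(\sqrt{\log N})}$. Edmonds et al. (1999) match this for automata that move pebbles on the graph. Our tradeoff has the same shape, but we assume nothing about what the state represents.

Two ideas in Section 4 have precedents. Merging time intervals across a small state is as in Impagliazzo et al. (1994). Shrinking a set of tied solutions by successively finer weights is as in Fenner et al. (2016).

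## 4 Memory Lower Bounds for Exact First-Order Decoding

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for all large $n$. Consider an exact decoder of width $w$ with $T$ steps, either*

*(a) for projective trees and rank-$r$ inputs, $9\le r\le n$, in which case put $N=nr$; or*

*(b) for all trees and unrestricted scores, in which case put $N=n$.*

*If $w\le N/(\log n)^C$, then $T\ge2^{c\log^2(N/w)}$.*

**Notation and conventions.** To *move along* $v$ is to replace the current input $x$ by $x+\epsilon v$ for a sufficiently small $\epsilon>0$. The new optimal trees are the old optimal trees of greatest weight under $v$. We start with all scores equal, so that all trees tie. We make finitely many moves and stay in the neighbourhood where the decoder is correct.

*Proof (of Theorem 1).* We may assume that the network is piecewise linear. Indeed, take a value decoder and replace each map by its directional derivative at the starting input. The result is piecewise linear and has the same width and number of steps. It computes the directional derivative of the optimum, which is the optimum itself because all trees tie.

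**Idea of the proof.** For each interval of time, we track the input directions along which that part of the network can behave affinely. A single step loses at most $w$ dimensions, and joining two intervals loses at most $w$ more. Breaking a small random fraction of the ties recovers most of the lost dimensions. Each round of tie-breaking thus doubles the length of the intervals that we control. Our sentence allows $\Omega(\log^2(N/w))$ rounds. A network with too few steps ends up affine along a line on which the optimal tree changes.

**Affine directions.** For a piecewise linear map $\Phi$, let $\Gamma(\Phi,z)$ consist of the pairs $(\zeta,\xi)$ such that
$$\Phi(z'+\lambda\zeta)=\Phi(z')+\lambda\xi$$
for all $z'$ near $z$ and $\lambda$ near $0$. This is a linear space. Considering a basis shows that it is contained in $\Gamma(\Phi,z')$ for all $z'$ near $z$. Moreover, for any $\zeta$ and all small $\epsilon>0$,
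$$(\zeta,\Phi'(z;\zeta))\in\Gamma(\Phi,z+\epsilon\zeta).\tag{1}$$
To see this, write $\Phi(z+y)=\Phi(z)+\Psi(y)$ for small $y$, where $\Psi$ is linear on each of finitely many closed convex cones covering the space. Every $y$ close enough to $\epsilon\zeta$ lies in a cone that contains $\zeta$. Hence $\Psi(y+\lambda\zeta)=\Psi(y)+\lambda\Psi(\zeta)$ for $\lambda\ge0$. For small negative $\lambda$, exchange the two points.

Write $G_t(\mathbf h,x)=M_t\mathbf h+N_tx+b_t$, where we may take $M_1=0$. For an interval $I$ of steps, let $U_x(I)$ be the linear space of input directions $u$ for which there are vectors $\eta_t,\upsilon_t$ with
$$\big(M_t\eta_{t-1}+N_tu,\ (\eta_t,\upsilon_t)\big)\in\Gamma(\Phi_t,\mathbf z_t(x))\qquad\text{for all }t\in I.$$
The vector $\eta$ preceding $I$ is unconstrained. We call these vectors a *witness* for $u$.

**Lemma 1.1.**

1. *If $I$ is a single step, $U_x(I)$ has codimension at most $w$.*
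2. *For adjacent $I,I'$, the space $U_x(I\cup I')$ has codimension at most $w$ in $U_x(I)\cap U_x(I')$.*
3. *After a move along $v$, each $U_x(I)$ contains both its previous value and $v$.*
4. *If $u\in U_x([T])$, all outputs at $x'+\lambda u$ are affine in $\lambda$, for $(x',\lambda)$ near $(x,0)$.*

*Proof.* For part 1, the zero witness serves for every $u\in\ker N_t$.

For part 2, choose witnesses for $I$ and for $I'$ that depend linearly on $u$ in the intersection. They join into one witness if they agree on the boundary vector $\eta\in\mathbb R^w$. This imposes $w$ linear conditions.

For part 3, old witnesses stay valid because the spaces $\Gamma$ only grow. By (1), the directional derivatives of $\mathbf h_t$ and $\mathbf y_t$ along $v$ are a witness for $v$.

For part 4, induction on $t$ shows that adding $\lambda u$ to $x'$ adds $\lambda(\eta_t,\upsilon_t)$ to $(\mathbf h_t,\mathbf y_t)$. □

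**Constructing the sentence.** A *butterfly* has $W=2^\mu$ rows, indexed by $\{0,1\}^\mu$, and $\Lambda$ layers of edges. Each layer is assigned one coordinate. For each row $z$ and bit $\sigma$, the layer has an edge that starts in row $z$ and adds $\sigma$ modulo 2 to that coordinate. A *path* starts in any row and crosses all layers.

**Lemma 1.2.** *Let $W=AB$ for powers of two $A\ge4$ and $B$, with $6\Lambda A\le n$. Assume $B\le\min(A,r/9)$ in case (a) and $B=1$ in case (b). There are an input $v_0$ and a linear map $\iota$ from edge weightings to inputs such that:*

1. *The optimal trees for $v_0$ correspond bijectively to the paths.*
2. *Under $\iota(\omega)$, each such tree has the $\omega$-weight of its path.*
3. *Some word $j^*$ has two possible heads $i,i'$ such that, among any $W$ vertex-disjoint paths, each of the two is used by at least $W/4$.*

*Proof.* **Case (a).** Split the bits of a row as $(a,b)$, with $A$ values of $a$ and $B$ values of $b$. Each layer $\tau$ has two gadgets.

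- $X_\tau$ has two consecutive words $L_pR_p$ for each pair $p=(a,\sigma)$.
- $Y_\tau$ has one word for each pair $q=(b,\sigma)$.

Pairs are listed lexicographically and identified with their ranks. Say that $(a',\sigma')$ *follows* $(a,\sigma)$ at $\tau$ if an edge of layer $\tau$ with bit $\sigma$ turns the first part $a$ of a row into $a'$. Define this likewise for second parts. The sentence is
$$0\ X_1\cdots X_\Lambda\ Y_\Lambda\cdots Y_1,$$
padded on the right to $n$ words. There are three kinds of *candidate* arcs.

1. **Local arcs.** In $X_\tau$, these go from $L_p$ to $L_{p-1}$ and $R_{p-1}$, and from $R_p$ to $L_{p+1}$ and $R_{p+1}$. In $Y_\tau$, they join neighbours in both directions. We also include arcs from $0$ to the padding.
2. **Track arcs.** These go from $R_p$ in $X_\tau$ to $L_{p'}$ in $X_{\tau+1}$ when $p'$ follows $p$, and from $q$ in $Y_\tau$ to $q'$ in $Y_{\tau+1}$ when $q'$ follows $q$. They also go from $0$ to the $L$-words of $X_1$ and to all words of $Y_1$.
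3. **Cross arcs.** These go from $(b,\sigma)$ in $Y_\tau$ to $R_{(a,\sigma)}$ in $X_\tau$. They correspond to the butterfly edges.

A word has at most $B+3$ candidate heads, and $r\ge2B+7$. By interpolation, column by column, we can give the candidate arcs any scores, with the input depending linearly on them. Let $\iota(\omega)$ put $\omega$ on the cross arcs and zero on the other candidates. We can also use the column $-\prod_{i_0}(i-i_0)^2$, where $i_0$ ranges over the candidate heads. It is zero on candidates and negative elsewhere.

Consider a projective tree of candidate arcs. A track arc enters each $Y_\tau$, since no other arc can. In $X_\tau$, the leftmost word with an outside head is an $L$-word. For suppose it were $R_p$. The nonempty set of words to its left in $X_\tau$ would have to be entered from within $X_\tau$. But $R_p$ has no leftward arcs, and an arc from beyond $R_p$ would cross the arc entering $R_p$. Symmetrically, the rightmost word with an outside head is an $R$-word. So both a track arc and a cross arc enter $X_\tau$.

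The tree therefore has at least $3\Lambda$ nonlocal arcs. Suppose it has exactly that many. In $X_\tau$, let $p,p',p''$ be the ranks at which the entering track arc, the cross arc and the leaving track arc attach. Define $q,q',q''$ likewise in $Y_\tau$. For $\tau=\Lambda$, put $p''=p'$ and $q''=q'$. The previous paragraph gives $p\le p'$. Since no track arc crosses the cross arc, $p'\le p''$ and $q''\le q'\le q$. Hence the *slack*
$$\sum_\tau\big((p''-p)+(q-q'')\big)$$
is nonnegative. It is a sum of terms that each depend on one arc. It vanishes exactly when $p=p'=p''$ and $q=q'=q''$ in every layer, and then the cross arcs spell out a path.

Conversely, the nonlocal arcs of a path do not cross, and they have exactly one projective completion by local arcs. In $Y_\tau$, all arcs must point away from $q$. In $X_\tau$, for $l<p$, the prefix ending in $L_l$ can be entered only by $L_{l+1}\to L_l$. Projectivity then forces $L_{l+1}\to R_l$. The right side is symmetric, and these arcs do form a projective tree.

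Let $v_0$ penalise non-candidate arcs, then the number of nonlocal arcs, then slack, with sufficiently separated coefficients. This gives parts 1 and 2.

For part 3, number the values of $a$ from $0$ and let $j^*=L_l$ in $X_1$, where $l=(A/2,0)$. Its head is $R_{l-1}$ if the path starts with $a<A/2$, and $L_{l+1}$ if it starts with $a>A/2$. These cases cover $W/2$ and $W/2-B\ge W/4$ starting rows.

**Case (b).** Use a word for each butterfly vertex, three words $j_0,j_1,j^*$, and padding. Give score $-1$ to the following arcs:

- from $0$ to each starting vertex;
- along each butterfly edge;
- from each final vertex with first bit $\sigma$ to $j_\sigma$;
- from $j_0$ and $j_1$ to $j^*$.

Give score $0$ to all arcs out of $j^*$, and $-2n$ to the rest. An optimal tree reaches $j^*$ through one butterfly path and attaches all other words to $j^*$. Let $\iota$ put the weights on the butterfly edges, and take $i=j_0$, $i'=j_1$. □

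**Parameters.** Put $g=\lfloor\log(N/w)/107\rfloor$, which is large when $n$ is. Let $A$ be the largest power of two at most $n/2^{3g}$, and let $B$ be the largest value allowed by Lemma 1.2. Then
$$W=AB\ge N/2^{6g+2}\ge w\,2^{100g}.$$
With $C=300$ we also have $\mu\le2\log n\le2^{g/2}$. Set
$$\kappa=\frac W{2^{10g}},\qquad s=\frac{\kappa g}{256},\qquad\theta=\frac{1024}g,\qquad\ell=2\mu W,\qquad k=\Big\lfloor\frac{g^2}{6144}\Big\rfloor .$$
Note that $w\le\kappa/3$ and $\kappa\ge W^{0.9}$. We show that $T>2^k$.

**Switchboards.** A *board* has $W$ wires and a sequence of $m$ switches, each placed on an ordered pair of distinct wires. In a *random* board these pairs are independent and uniform. The switches divide the wires into *segments*. Each switch has incoming segments $i_1,i_2$ and outgoing segments $o_1,o_2$.

A *route* crosses the board from start to end and may leave a switch on either outgoing segment. A *flow* is a real function $\varphi$ on segments such that, at every switch,
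$$\varphi(i_1)+\varphi(i_2)=\varphi(o_1)+\varphi(o_2).$$
It is *flat* at a switch if all four values are equal.

A switch can be *set* straight or crossed. Routes must then follow the setting. Flows must satisfy $\varphi(i_1)=\varphi(o_1)$ or $\varphi(i_1)=\varphi(o_2)$, respectively. Deleting the set switches and joining their segments gives the *reduced board*, whose routes and flows we identify with these.

The *graph* of a board has the switches as vertices and the segments joining two switches as edges. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components. This is the dimension of its space of circulations. A board is *good* if:

- **(G1)** every $\ell$ consecutive switches touch all wires;
- **(G2)** every set $Z$ of at most $\kappa g$ switches spans a subgraph of cycle rank at most $2|Z|/g+\sqrt W$.

In the next three lemmas, $W2^g\le m\le W2^{2g}$.

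**Lemma 1.3.** *A random board is good with probability at least $1-2^{-g}$.*

*Proof.* Property (G1) fails with probability at most $mW(1-2/W)^\ell\le W^{-2}$.

Specify a potential edge by two switches and a port at each. Its *gap* $\gamma$ is the difference of their indices. We claim that a specified set of edges on $a\le W$ switches is present with probability at most
$$\prod_{\text{edges}}\frac3W\,e^{-\gamma/W}.$$
We may assume that no port is used twice. Reveal the switches in order, conditioning on no specified edge having been ruled out so far. Ending an edge at its specified port costs a factor at most $1/(W-1)$. At a switch outside the $a$ given ones, the $b$ edges passing over it occupy distinct wires, and it avoids them with probability at most $e^{-b/W}$. Each edge passes over at least $\gamma-a$ such switches. The claim follows from $e^{a/W}/(W-1)\le3/W$.

Now count connected subgraphs with $a$ vertices and cycle rank $z\ge1$. A spanning tree has at most $m$ choices of root and $4^a$ shapes. Summing over ports and the position of the child, each tree edge contributes at most
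$$4\cdot\frac3W\cdot2\sum_{\gamma\ge1}e^{-\gamma/W}\le24 .$$
The other edges contribute at most $\binom{2a^2}z(3/W)^z$. For $a\le gz$, the expected count is therefore at most
$$m\,96^a\Big(\frac{17a^2}{zW}\Big)^z\le m\Big(\frac{2^{7g}z}W\Big)^z.\tag{2}$$

If a connected subgraph with $a\le\kappa g$ has cycle rank above $\lceil a/g\rceil$, then one has cycle rank exactly $z=\lceil a/g\rceil+1$. Here $2\le z\le\kappa+1$, and each $z$ arises from at most $g$ values of $a$. In this range, the right side of (2) at least halves as $z$ increases by one. So such a subgraph exists with probability at most $8g2^{16g}/W$.

By (2), the expected number of connected subgraphs with $a\le g$ and $z=1$ is at most $g2^{9g}$. There are more than $\sqrt W$ with probability at most $g2^{-41g}$.

Exclude these events and consider the components spanned by $Z$. One with $a\ge g$ vertices has cycle rank at most $2a/g$. The smaller ones contribute at most $\sqrt W$ in total. □

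*Cut $t$* consists of the $W$ segments present just after switch $t$. By (G1), cuts at least $\ell$ apart are disjoint. The *core* is the union of the cuts $t$ with $g\ell\le t\le m-g\ell$.

**Lemma 1.4.** *Let $Q$ be a set of at most $s$ switches in a good board. The flows that are flat outside $Q$, restricted to the core, form a space of dimension at most $\kappa/3$.*

*Proof.* Delete $Q$ from the graph. Each such flow is constant on the segments touching any one remaining component. Call a component *large* if it has more than $s$ switches. There are at most $m/s\le\sqrt W$ large components.

We claim that the small components contain at most $3s$ switches in total. Otherwise some union $P$ of them has $3s<|P|\le4s$. At most $16s$ segments touch $P$, so one of the cuts $\ell,2\ell,\dots,g\ell$ contains at most $16s/g$ of them.

For switches of $P$ before this cut, count the outgoing segments. For those after it, count the incoming ones. By (G1), each counted segment joins two switches, and both lie in $P\cup Q$. Only segments in the cut are counted twice. So $P\cup Q$ spans cycle rank at least
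$$2|P|-16s/g-(|P|+s)>s .$$
But (G2) bounds this by $10s/g+\sqrt W<s$, which proves the claim.

Let $Z$ consist of $Q$ and the small components, so that $|Z|\le4s$. Require the flow to vanish at the large components, which takes at most $\sqrt W$ linear conditions. It is then supported on the at most $16s$ segments that touch only $Z$.

Choose one of the cuts $\ell,2\ell,\dots,g\ell$ and one of the cuts $m-\ell,m-2\ell,\dots,m-g\ell$, each containing at most $16s/g$ of these segments. At most $32s/g$ further conditions make the flow vanish on both cuts. Between them it is then a circulation on the subgraph spanned by $Z$, and this circulation determines the core values. By (G2), these circulations have dimension at most $8s/g+\sqrt W$. The total is at most $40s/g+2\sqrt W\le\kappa/3$. □

A *round* treats the switches independently. Each is set straight with probability $\theta/2$, set crossed with probability $\theta/2$, and otherwise left free. Afterwards, any free switches among the first $g\ell$ and the last $g\ell$ are set straight.

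**Lemma 1.5.** *Let $K$ be a space of flows on a good board, with $\dim K\le\kappa$. With probability at least $1-e^{-\kappa/4}$, the flows in $K$ that obey the settings of a round form a space of dimension at most $\kappa/3$.*

*Proof.* Reveal the random choices adaptively. While some unrevealed switch has a flow in the current space that is not flat there, reveal its choice. If it is set, intersect the current space with the resulting equation.

A flow that satisfies both the straight and the crossed equation is flat. So each revelation lowers the dimension with conditional probability at least $\theta/2$. There can be at most $\kappa$ drops, while a binomial variable with parameters $s,\theta/2$ has mean $2\kappa$. By the Chernoff bound, the process stops within $s$ revelations, except with probability $e^{-\kappa/4}$.

All surviving flows are then flat outside the revealed set, and Lemma 1.4 applies. They are determined by their core values, because the first and last $g\ell$ switches are set. □

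**Placing a board in the sentence.** Draw a random board with $m=W2^{2g}$. A *chain* is a subsequence of switches in which consecutive ones share a wire. A chain of length $t=24\cdot2^{2g}$ exists with probability at most
$$\binom mt(4/W)^{t-1}\le W2^{-t}\le2^{-g}.$$
Suppose there is none. Group the switches by the length of the longest chain ending in them. This gives at most $t$ levels, each consisting of disjoint switches.

The $2\mu-1$ butterfly layers with coordinates $1,\dots,\mu,\dots,1$ realise any permutation of the rows by vertex-disjoint paths (Beneš, 1964). A *period* consists of these layers and one more with coordinate 1. Take $t+1$ periods. Then $6\Lambda\le300\mu2^{2g}\le2^{3g}$, so Lemma 1.2 applies.

In period $l$, bring the two wires of each switch of level $l$ to rows that differ only in coordinate 1. In the last layer of the period, keep all four edges for each such pair, and only the edges with $\sigma=0$ elsewhere. The paths using kept edges correspond to the routes. Setting a switch amounts to discarding two more edges.

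Let $E$ be the set of segments. Each segment passes through a permutation stage, where we choose one edge to carry its weight. Thus $\iota(\omega)$ is defined for $\omega\in\mathbb R^E$. Put
$$K_x(I)=\{\omega\in\mathbb R^E:\iota(\omega)\in U_x(I)\}^\perp .$$
By Lemma 1.1, moves only shrink these spaces, single steps have $\dim K_x(I)\le w$, and
$$\dim K_x(I\cup I')\le\dim K_x(I)+\dim K_x(I')+w.\tag{3}$$

Given some settings, let $D\subseteq\mathbb R^E$ be their space of flows. We *enforce* the settings as follows. First move along a direction that penalises all discarded edges, so that the optimal trees are exactly the permitted routes. Then move along $\iota(\omega)$ for each $\omega$ in a basis of $D^\perp$. Indicator vectors of routes lie in $D$, so these moves break no ties. By Lemma 1.1(3), we now have $K_x(I)\subseteq D$ for every interval $I$.

**Completing the proof.** Suppose $T\le2^k$, and pad with idle steps so that $T=2^k$. Move along $v_0$ and enforce the empty setting. Then perform $k$ rounds, each on the current reduced board, and enforce the settings after each.

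A round on $m'\ge W2^g$ switches sets at most $2\theta m'+2g\ell\le3\theta m'$ of them, except with probability $e^{-\theta m'/3}$. Since $(1-3\theta)^k\ge2^{-6\theta k}\ge2^{-g}$, at least $W2^g$ switches remain throughout.

The settings are chosen without reference to the wire pairs. Conditional on the settings, each reduced board is again a random board, because earlier crossed switches merely permute the wire labels seen by later ones. Lemma 1.3 therefore applies before every round.

We maintain the invariant that after round $j$,
$$\dim K_x(I)\le\kappa/3\quad\text{for every dyadic interval $I$ of length }2^j .$$
It holds for $j=0$ because $w\le\kappa/3$. Suppose it holds for $j$, and let $I$ be dyadic of length $2^{j+1}$. By (3), $K_x(I)$ has dimension at most $\kappa$. It is a space of flows on the reduced board, determined before the next round's random choices. After that round is enforced, the new $K_x(I)$ lies in the old one and obeys the new settings. Lemma 1.5 gives the invariant for $j+1$.

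The total failure probability is at most
$$2^{-g}+k\big(2^{-g}+e^{-\theta W/3}+2^ke^{-\kappa/4}\big)<1 .$$
Fix a successful outcome, set all remaining switches, and enforce these settings. The optimal trees now correspond to $W$ vertex-disjoint paths, and $\dim K_x([T])\le\kappa/3$.

The vectors of path weights produced by directions in $U_x([T])$ thus form a subspace of $\mathbb R^W$ of codimension at most $\kappa/3$. So there are at least $W-\kappa/3$ paths on which such directions realise arbitrary weights. By Lemma 1.2(3), four of them, $P_1,\dots,P_4$, give $j^*$ the heads $i,i',i,i'$ in this order. Move once more, so that only these four are optimal.

Choose $u,u'\in U_x([T])$ that give $P_l$ the weights $-l^2$ and $2l$, respectively. For small $\epsilon>0$, consider the inputs
$$x+\epsilon(u+\lambda u'),\qquad1\le\lambda\le4 .$$
The path $P_l$ gains $\epsilon(\lambda^2-(\lambda-l)^2)$, so it is the unique optimum at $\lambda=l$.

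By Lemma 1.1(4), all outputs are affine in $\lambda$. The optimal weight is not, so a value decoder fails. For a head-selection decoder, $f_{ij^*}-f_{i'j^*}$ is a polynomial of degree at most two in $\lambda$. It must have signs $+,-,+,-$ at $1,2,3,4$, which is impossible. Hence $T>2^k$. □

**Corollary 1.1.** *An exact decoder with polynomially many steps has width at least $nr/2^{O(\sqrt{\log n})}$ in case (a), and at least $n/2^{O(\sqrt{\log n})}$ in case (b).*

Theorem 1 also applies to layered encoders with $d$ features per word. A BiLSTM layer, a softmax attention layer biased by the arc scores, and a round of message passing with maximum aggregation each take polynomially many steps of width $O(nd)$. For fixed $\epsilon>0$ and $d\le n^{1-\epsilon}$, such an encoder needs $n^{\Omega(\log n)}$ layers to compute the projective optimum of unrestricted real scores.

For low-rank inputs, the total memory of a stack can exceed $nr$, and then Theorem 1 says nothing. The same gadgets give a bound for this case, by an information-transfer argument in the style of Abelson (1980).

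**Proposition 1.** *Let $9\le r\le n$. Consider $L$ bidirectional recurrent layers with continuous cells and $d$ real state variables per direction, where word $j$ receives only $e_j$. If the stack outputs the exact projective optimum at a fixed position, then $Ld=\Omega(nr)$.*

*Proof.* Apply Lemma 1.2 with $\Lambda=2$ and $W=\Omega(nr)$. Move to an input whose optimal trees are the $W$ paths that never change row. For small $u,u'\in\mathbb R^W$ with coordinate sum zero, add weights $u$ in layer 1 and $-u'$ in layer 2. These affect only the inputs of $X_1$ and of $X_2$, respectively. The optimum rises by $\max_z(u_z-u'_z)$, which is zero exactly when $u=u'$.

Map $u$ to the $2Ld$ numbers that cross the boundary between $X_1$ and $X_2$ on the input $(u,u)$. Suppose $u$ and $u'$ have the same image. By induction over the layers, on $(u,u')$ the left side behaves as on $(u,u)$ and the right side as on $(u',u')$. The output does not rise, so $u=u'$. The map is thus continuous and injective, and invariance of domain gives $2Ld\ge W-1$. □

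## 5 RNN Simulations with Small Hidden States

We describe straight-line programs that read scores and combine real registers by addition, subtraction and maximum. Each instruction is one network step, since $\max(a,b)=a+\mathrm{ReLU}(b-a)$. The width is within a constant factor of the number of registers.

A program for the optimal weight also supports head selection. Let $f_{ij}$ be the decrease in the optimum when $S[i,j]$ is lowered by 1. If the optimal tree is unique, $f_{ij}$ is positive on its arcs and zero elsewhere. This takes $n^2+1$ runs and a constant number of extra registers.

**Theorem 2.** *For some constant $C$ and all $C\log n\le w\le n^2$, there is an exact piecewise linear decoder for projective trees and unrestricted scores with width $w$ and $n^{O(1)}2^{O(\log^2(n^2/w))}$ steps.*

*Proof.* We apply the balanced recursion of Lewis et al. (1965) and Ruzzo (1980) to blocks of the chart, much as Barnes et al. (1998) do for paths.

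Split each word in half (Eisner and Satta, 1999), so that items are spans between the points $0,\frac12,1,\dots,n+\frac12$. Eisner's recurrences are
$$
\begin{aligned}
I_\to(i,j)&=S[i,j]+\max_{i\le l<j}\big(C_\to(i,l+\tfrac12)+C_\leftarrow(l+\tfrac12,j)\big),\\
C_\to(i,j+\tfrac12)&=\max_{i<l\le j}\big(I_\to(i,l)+C_\to(l,j+\tfrac12)\big),
\end{aligned}
$$
and their mirror images. The $C$-items of length $\frac12$ have value $0$, and the answer is $C_\to(0,n+\frac12)$. Every rule joins two spans at a common point.

Divide the points into $\beta\ge2$ consecutive blocks of nearly equal size. The *tile* $t_{ab}$ holds the values of the items with endpoints in blocks $a$ and $b$. It has $O((n/\beta)^2)$ entries. The tiles $t_{aa}$ and $t_{a,a+1}$ can be computed directly in that much memory.

Let $a<c<b$, and let $u,u'$ be arrays shaped like $t_{ac},t_{cb}$. Define $u\otimes u'$ in two stages. First apply all rules with split point in block $c$. Then, in order of increasing span, close the result under the rules with split point in block $a$ or $b$. The other antecedent of such a rule lies in $t_{aa}$ or $t_{bb}$.

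This operation takes polynomial time and the memory of $O(1)$ tiles. It distributes over entrywise maximum in each argument. For $b-a\ge2$,
$$t_{ab}=\max_{a<c<b}t_{ac}\otimes t_{cb}.$$
Hence $t_{ab}$ is the maximum over all bracketings of $t_{a,a+1}\otimes\dots\otimes t_{b-1,b}$.

For an interval $I$ of these factors, let $\mathrm{In}(I)$ be this maximum. For a subinterval $J$, let $\mathrm{Out}(I,J,u)$ be the same maximum with the factors of $J$ replaced by the single array $u$. The base cases are $|I|=1$ and $I=J$, respectively. Otherwise, with $\delta=|I|-|J|$,
$$
\begin{aligned}
\mathrm{In}(I)&=\max\ \mathrm{Out}\big(I,\,J_1\cup J_2,\ \mathrm{In}(J_1)\otimes\mathrm{In}(J_2)\big),\\
\mathrm{Out}(I,J,u)&=\max\ \mathrm{Out}\big(I,\,J_1\cup J_2,\ \mathrm{Out}(J_1,J,u)\otimes\mathrm{In}(J_2)\big).
\end{aligned}
$$
The maxima range over adjacent intervals $J_1,J_2\subseteq I$, with the factors of $\otimes$ taken in sentence order, subject to the following conditions.

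- In the first line, $|J_1|,|J_2|\le|I|/2<|J_1|+|J_2|$.
- In the second, $J\subseteq J_1$ and $|J_1|-|J|\le\delta/2<|J_1|+|J_2|-|J|$.

Every term is a maximum over valid bracketings, and every bracketing occurs in some term. For the first line, take a lowest node with more than $|I|/2$ factors. For the second, take the lowest ancestor of $J$ with more than $\delta/2$ factors outside $J$.

Measure a call by $|I|$ or $\delta$, respectively. The measure at least halves every two levels, so the recursion has depth $O(\log\beta)$. Each call holds $O(1)$ arrays and makes $O(\beta^3)$ calls. The program thus uses $O((n/\beta)^2\log\beta)$ registers and $n^{O(1)}\beta^{O(\log\beta)}$ instructions.

Neither the control flow nor the positions of entries equal to $-\infty$ depend on the scores. So the recursion unrolls into a straight-line program over finite values. Take $\beta=\min(2n+2,\lceil C'n^2/w\rceil)$ for a large constant $C'$. □

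**Corollary 2.1.** *For unrestricted real scores and $C\log n\le w\le n^2/2^{\sqrt{\log n}}$, the least number of steps of an exact projective decoder of width $w$ is $2^{\Theta(\log^2(n^2/w))}$. Polynomially many steps suffice if and only if $w\ge n^2/2^{O(\sqrt{\log n})}$.*

**Dropping projectivity.** The usual non-projective decoder (Chu and Liu, 1965; Edmonds, 1967) stores discrete choices of cycles, which a continuous state cannot represent near ties. Programs with only addition and maximum need exponential size (Jerrum and Snir, 1982). Algorithm 1 avoids both obstacles by keeping one real potential per word. Shortest paths were used for optimal branchings by Lovász (1985). Our analysis uses small-parameter Markov chains in the manner of Freidlin and Wentzell (1984).

Let $c(i,j)=-S[j,i]$ be the cost of stepping from a word $i$ to a head $j$.

> **Algorithm 1.** Non-projective decoding with $O(n)$ registers.
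>
> For $k=1,\dots,n$, with $V=[k-1]$:
>
> 1. Give a step $(i,j)$ the length $\mathrm{ReLU}(c(i,j)-\pi_i)$ if $i\in V$, and $c(k,j)$ if $i=k$. Let $\mathrm{dist}$ denote the least length of a path with all inner vertices in $V$.
> 2. Compute $\mathrm{dist}(k,j)$ for $j\ne k$, and $\mathrm{dist}(i,k)$ for $i\in V$.
> 3. Set $\delta_k\leftarrow\min\{\mathrm{dist}(k,j):j=0\text{ or }j>k\}$.
> 4. For $i\in V$, set $\pi_i\leftarrow\pi_i+\mathrm{ReLU}\big(\delta_k-\mathrm{dist}(k,i)-\mathrm{dist}(i,k)\big)$.
> 5. Set $\pi_k\leftarrow\delta_k$.
>
> Return $-\sum_k\delta_k$.

**Theorem 3.** *For all real scores, Algorithm 1 returns the maximum weight over all trees. It is a straight-line program with $O(n)$ registers and $O(n^4)$ instructions.*

*Proof.* Lengths out of $V$ are nonnegative, so line 2 takes two Bellman–Ford computations of $n$ rounds each. Lengths are recomputed from the input when needed. This gives the resource bounds.

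For correctness, fix the scores and let $0<\epsilon<1$. Consider the continuous-time Markov chain that jumps from a word $i$ to $j\ne i$ at rate $a_{ij}=\epsilon^{c(i,j)}$. Write $f\asymp f'$ if $f/f'$ lies between positive constants independent of $\epsilon$.

For $V\subseteq[n]$, let $\Delta_V$ be the $V\times V$ matrix with off-diagonal entries $-a_{ij}$ and diagonal entries $\sum_{j\ne i}a_{ij}$. This sum runs over all vertices, including $0$. Let $g^V_i$ be the expected time that the chain started at $i$ spends at $i$ before leaving $V$. Then
$$g^V_i=(\Delta_V^{-1})_{ii}=\det\Delta_{V\setminus\{i\}}/\det\Delta_V .$$
The matrix-tree theorem (Tutte, 1948) now gives
$$\sum_{\text{trees}}\epsilon^{\text{cost}}=\det\Delta_{[n]}=\prod_{k=1}^n\frac1{g_k^{[k]}}.\tag{4}$$

We prove by induction that after stage $k$, we have $g_i^{[k]}\asymp\epsilon^{-\pi_i}$ for all $i\in[k]$. In particular $1/g_k^{[k]}\asymp\epsilon^{\delta_k}$, and letting $\epsilon\to0$ in (4) proves the theorem. Assume the claim for $V=[k-1]$, and stop the chain once it has left $V$.

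*Single jumps.* For $i\in V$, the quantity $1/g_i^V$ is the total rate of jumps from $i$ after which the chain never returns to $i$. Fix $j$, and let $b$ be the part of this rate due to jumps other than $i\to j$. Then $b\le1/g_i^V\le b+a_{ij}$. Started at $i$, the chain eventually makes the jump $i\to j$ with probability
$$\frac{a_{ij}}{a_{ij}+b}\asymp\frac{a_{ij}}{a_{ij}+1/g_i^V}\asymp\epsilon^{\mathrm{ReLU}(c(i,j)-\pi_i)}.\tag{5}$$

*Hitting probabilities.* Let $H(i,j)$ be the probability that the stopped chain started at $i\in V$ visits $j$. By the strong Markov property, the jumps of a given path occur in order, not necessarily consecutively, with probability equal to the product of their probabilities (5). This event implies a visit to the end of the path.

Conversely, suppose $j$ is visited. Tracing back the jumps by which vertices were first entered gives a simple path from $i$ whose jumps occur in order. So $H(i,j)$ lies between the largest of these products and their sum over simple paths. Hence $H(i,j)\asymp\epsilon^{\mathrm{dist}(i,j)}$.

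*Adding word $k$.* The rate of escape from $k$ to the outside of $[k]$ is
$$\frac1{g_k^{[k]}}=\sum_{j\notin[k]}\Big(a_{kj}+\sum_{i\in V}a_{ki}H(i,j)\Big)\asymp\epsilon^{\delta_k}.$$
For $i\in V$, split the time spent at $i$ into the part before the first visit to $k$ and the part during excursions from $k$. This gives
$$g_i^{[k]}=g_i^V\Big(1+H(i,k)\,g_k^{[k]}\sum_{j\in V}a_{kj}H(j,i)\Big)\asymp\epsilon^{-\pi_i}\Big(1+\epsilon^{\mathrm{dist}(i,k)+\mathrm{dist}(k,i)-\delta_k}\Big).$$
These two estimates are the updates in lines 5 and 4. □

## 6 Concluding Remarks

For exact decoding of unrestricted real scores in polynomially many steps, the quadratic hidden state in Schluter's simulation is optimal up to a factor $2^{O(\sqrt{\log n})}$. The cost is due to projectivity: on the same scores, non-projective decoding needs only a constant number of features per word.

The bounds are asymptotic, with large constants, and the hard inputs are near-ties at many numerical scales. They leave open that an encoder decodes approximately, or exactly on the scores that arise in treebanks. An account of decoder-free parsing with small states would have to use some such restriction. We also leave open head selection with smooth gates, and the gap between $n/2^{O(\sqrt{\log n})}$ and $O(n)$ for non-projective trees.
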